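# When No Free Lunch Fails for Functions of Bounded Description Length on Large Search Spaces, and by How Much

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F_k$ be the set of functions from $\{0,\dots,N-1\}$ to $\{0,\dots,q-1\}$ of description length at most $k$, where $q\ge2$ and $N$ exceeds a machine-dependent constant. We show that a No Free Lunch result holds for a non-empty $F_k$ iff $F_k$ contains every function or only constant functions, even when optimization time is the only performance measure. In all other cases, the largest gap between two algorithms under a $[0,1]$-valued measure is within constant factors of the fraction of functions that $F_k$ excludes. We extend this to all distributions that are non-increasing in description length. Finally, for $3\lg N\le k\le N(\lg q-\varepsilon)-1$ and $N$ large in terms of $\varepsilon$, we show that one of two explicit algorithms finds an optimum a constant factor faster than random search on average, and that no algorithm gains more than a constant factor.

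## 1 Introduction

According to the No Free Lunch theorems [9,13], search algorithms cannot be told apart by their average performance on a set of functions that is closed under permutation. Cost functions met in practice have short programs, so it is natural to ask what happens when description length is bounded. Streeter [10] proved that No Free Lunch fails when the bound lies in a certain interval. His theorem does not cover bounds outside that interval, and it does not measure the failure. He also left open whether random search can be outperformed, and whether the failure is visible to the performance measures used in optimization.

We answer these questions when the search space and the cost values are initial segments of the non-negative integers and the search space is large. Section 2 proves the counting lemmas on which the paper rests. Section 3 determines exactly which bounds give a No Free Lunch result. Section 4 gives an algorithm that beats random search after a constant number of evaluations, on any $F_k$ that is above a constant size and omits at least one function. Section 5 determines the size of the free lunch up to constant factors, for sets and for distributions. Section 6 treats optimization time. Section 7 states the limitations of our results, and Sect. 8 concludes. We first fix terminology and review earlier work.

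### 1.1 Terminology

**Search Algorithms.** Throughout, $X=\{0,\dots,N-1\}$ and $Y=\{0,\dots,q-1\}$ with $q\ge2$, and larger values are better. A deterministic search algorithm evaluates the points of $X$ one at a time without repetition, choosing each point from the results so far. A randomized algorithm is a mixture of deterministic ones. *Random search* visits $X$ in a uniformly random order.

**No Free Lunch Results.** A performance measure $M$ is a real function of the sequence of all $N$ observed values. Given a distribution $P$ on $Y^X$, let $M_P(A)$ be its expectation for algorithm $A$. A *No Free Lunch result* holds for $P$ if $M_P(A)=M_P(B)$ for all $M$, $A$ and $B$. The *size of the free lunch* is

$$\Lambda(P)=\max\{M_P(A)-M_P(B): 0\le M\le 1,\ A,B\text{ search algorithms}\}.$$

We identify a non-empty set $F\subseteq Y^X$ with its uniform distribution $u_F$, and write $u$ for the uniform distribution on $Y^X$. The *excluded fraction* of $F$ is $\delta(F)=1-|F|/q^N$. It equals the total variation distance between $u_F$ and $u$.

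Let $Z(f)$ be the set of points at which $f$ is largest, and let $m(f)=|Z(f)|$. The *optimization time* is the number of evaluations up to and including the first one in $Z(f)$.

**Description Length.** Let $\Omega_N$ be the set of functions from $X$ to the non-negative integers. We let $K(f)$ be the plain or the prefix Kolmogorov complexity [8] of the table $(f(0),\dots,f(N-1))$, or any quantity within an additive constant of one of these. This covers the definition in [10], where a program returns $f(x)$ on $X$ and an error code elsewhere: running such a program on $0,1,2,\dots$ recovers the table. We put

$$F_k=\{f\in Y^X:K(f)\le k\}.$$

Fix $s\ge0$. We call $P$ an *Occam distribution* if $K(f)+s\le K(g)$ implies $P(f)\ge P(g)$ for all $f,g\in Y^X$. We call $F$ an *Occam set* if $u_F$ is an Occam distribution. Every non-empty $F_k$ is an Occam set, and every distribution that is non-increasing in $K$ is an Occam distribution. For prefix complexity and a suitable $s$, so is the Solomonoff–Levin distribution conditioned on $Y^X$, since it is proportional to $2^{-K}$ up to constant factors.

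Constants may depend on the choice of $K$ and $s$. They never depend on $N$, $q$, $k$, $F$ or $P$.

### 1.2 Earlier Results

We use the following theorem, due to Schumacher, Vose and Whitley [9] for sets, and to Streeter [10], Igel and Toussaint [7] and English [5] for distributions. A permutation of $f$ is a function $f\circ\sigma$, where $\sigma$ permutes $X$.

**NFLP:** A No Free Lunch result holds for $P$ iff $P(f)=P(g)$ whenever $g$ is a permutation of $f$.

The result that we improve is Theorem 3.2 of [10].

**Hashing theorem:** If $h\in Y^X$ has $\Pi(h)$ distinct permutations and $K(h)\le k<\lg(\Pi(h)+1)-1$, then a No Free Lunch result does not hold for $F_k$.

Droste, Jansen and Wegener had earlier found small performance differences on some classes of very low complexity [3]. The closest later work that we know is by Everitt, Lattimore and Hutter [6], and concerns the universal distribution. They show that on large search spaces not all algorithms have the same mean optimization time, and that every algorithm needs $\Omega(N)$ evaluations. Their arguments use the fact that a few simple functions carry constant probability. Under the uniform distribution on $F_k$ each function has probability $1/|F_k|$, which can be exponentially small, so a different tool is needed.

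## 2 Description Length and Decidable Properties

In this section we show that an Occam set contains a long initial part of every computable list of functions. The proof thins out an enumeration, a standard device in algorithmic statistics [11]. What matters here is that the loss is independent of $N$, $q$ and $|F|$.

We need the coding theorem [8]: if $w\ge0$ is lower semicomputable and $\sum_z w(z)\le1$, then $z$ has prefix complexity at most $-\lg w(z)+O(1)$.

**Lemma 2.1.** Let $g(a,N,i)\in\Omega_N$ be a partial computable function of three positive integers. There is a constant $C_0$, depending on $g$, with the following property. If $F\subseteq Y^X$ is an Occam set, $i\le|F|/(C_0a^4)$, and $g(a,N,i)$ is defined and lies in $Y^X$, then $g(a,N,i)\in F$.

**Proof:** A bounded change in $K$ only changes $s$, so we may take $K$ to be exactly plain or prefix complexity. Let $k$ be the largest value of $K$ on $F$. We claim that for every integer $r\ge1$ with $i2^r\le|F|$,

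$$K(g(a,N,i))\le k-r+2\lg r+2\lg a+O(1).\tag{2.1}$$

For plain complexity, enumerate the tables of all lengths that have complexity at most $k$. Whenever the number of enumerated tables of some length $N'$ reaches a multiple $i'2^r$ of $2^r$, record the pair $(N',i')$. Fewer than $2^{k+1-r}$ pairs are recorded, and $(N,i)$ is one of them. Write down self-delimiting codes for $r$ and $a$, followed by the position of $(N,i)$ in the record, using exactly $k+1-r$ bits. The length of this last part reveals $k$, so the description determines $g(a,N,i)$.

For prefix complexity, let $k_{N,1}\le k_{N,2}\le\cdots$ be the complexities of the members of $\Omega_N$. The numbers $w_r(N,i)=2^{\,r-k_{N,i2^r}}$ are lower semicomputable, and

$$w_r(N,i)\le\sum_{(i-1)2^r<j\le i2^r}2^{-k_{N,j}}.$$

Kraft's inequality gives $\sum_{N,i}w_r(N,i)\le1$. Apply the coding theorem to the weights $w_r(N,i)/(4r^2a^2)$ on quadruples $(r,a,N,i)$. Since $k_{N,i2^r}\le k$, we obtain (2.1).

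Now take $r=\lceil4\lg a\rceil+r_0$ with $r_0\ge16$. Then $2\lg r\le r/2$, so the right side of (2.1) is at most $k-r_0/2+O(1)$. For a suitable constant $r_0$ this is at most $k-s$, and then $g(a,N,i)\in F$. We may take $C_0=2^{r_0+1}$. □

**Lemma 2.2.** Let $G_1,G_2,\dots$ be subsets of $\bigcup_N\Omega_N$ such that the relation $f\in G_a$ is decidable. There is a constant $C_0$, depending on this family, such that for every integer $C\ge C_0a^4$ and every Occam set $F$ with $|F|\ge C$, either

1. $G_a\cap Y^X\subseteq F$, or
2. $|F|<C\,|G_a\cap Y^X|$ and $|F\cap G_a|\ge|F|/(2C)$.

In both cases,

$$|F\cap G_a|\ge\min\{|G_a\cap Y^X|,\ |F|/(2C)\}.\tag{2.2}$$

**Proof:** List $G_a\cap\Omega_N$ by increasing maximum value, breaking ties lexicographically. This list does not depend on $q$, and the members of $Y^X$ come first. By Lemma 2.1, those of its first $\lfloor|F|/C\rfloor$ entries that lie in $Y^X$ belong to $F$. If $\lfloor|F|/C\rfloor\ge|G_a\cap Y^X|$, we have case 1. Otherwise we have case 2. □

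### 2.1 Discussion

Lemma 2.2 says that a decidable property can be rare in a large Occam set only if the set already contains every function in $Y^X$ with that property.

The theorems below use description length only through these two lemmas. Both proofs are unchanged if the machine receives an auxiliary input. The theorems therefore also hold for arbitrary finite sets of integers $X$ and $Y$, provided complexity is conditioned on $(X,Y)$ as in [6].

Some of our theorems require $|F|$ to exceed a constant, or a constant multiple of $N$. For $F_k$ this is a weak requirement. At least $N^{3/2}$ binary functions vanish outside the first $\lceil\frac32\lg N\rceil$ points, and each has description length at most $\frac52\lg N+O(\lg\lg N)$. Hence, for large $N$,

$$k\ge3\lg N\quad\text{implies}\quad|F_k|\ge N^{3/2}.\tag{2.3}$$

## 3 The Bounds for Which No Free Lunch Holds

We now show that, on a large search space, a No Free Lunch result holds for $F_k$ only in the two obvious cases.

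**Theorem 3.1.** There is a constant $N_0$ such that for all $N\ge N_0$, all $q\ge2$ and every Occam set $F\subseteq Y^X$, in particular every non-empty $F_k$, the following are equivalent.

(a) A No Free Lunch result holds for $F$.

(b) No algorithm has smaller mean optimization time on $F$ than random search.

(c) $F=Y^X$, or $F$ contains only constant functions.

**Proof:** NFLP shows that (c) implies (a), and (a) clearly implies (b). Assume (b). Random search is the average of the $N!$ fixed search orders, so all these orders have the same mean optimization time.

For $S\subseteq X$, let $\pi(S)$ be the fraction of $f\in F$ with $Z(f)\cap S=\emptyset$. The order $x_1,\dots,x_N$ has mean optimization time

$$\sum_{t=0}^{N-1}\pi(\{x_1,\dots,x_t\}).$$

Exchanging $x_t$ and $x_{t+1}$ alters only term $t$. Thus $\pi(S)$ is unchanged when one element of $S$ is replaced by an element outside $S$, and so it depends only on $|S|$. By inclusion–exclusion, the number

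$$n(S)=|\{f\in F:Z(f)=S\}|$$

also depends only on $|S|$.

Suppose that $F$ contains a non-constant function $f$. Then $|F|\ge\binom N{m(f)}\ge N$. Let $G_1$ be the set of non-constant functions whose maximizers form an initial segment of the domain, and let $G_2$ be the set of constant functions. Let $C$ be a constant for which Lemma 2.2 applies to both, and let $N>2C$. We have

$$|F\cap G_1|=\sum_{j=1}^{N-1}n(\{0,\dots,j-1\})\le\frac1N\sum_{j=1}^{N-1}\binom Nj\,n(\{0,\dots,j-1\})\le\frac{|F|}N.$$

This rules out case 2 of the lemma, so $G_1\cap Y^X\subseteq F$.

The number of functions in $Y^X$ with $Z(f)=S$ depends only on $|S|$. We have just shown that $n(S)$ equals this number when $S$ is a non-empty proper initial segment. It therefore does so for every non-empty proper subset $S$, and $F$ contains every non-constant function.

The constant functions now make up at most a fraction $q/(q^N-q)\le1/N$ of $F$. A second application of Lemma 2.2 gives $G_2\cap Y^X\subseteq F$. Hence $F=Y^X$. □

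Thus, for $N\ge N_0$, No Free Lunch fails for $F_k$ precisely when

$$\min\{K(f):f\in Y^X\text{ non-constant}\}\le k<\max\{K(f):f\in Y^X\}.$$

Since $|F_k|<2^{k+1}$, the second inequality holds for every $k\le N\lg q-1$. Table 1 compares this with the Hashing theorem for the best choice of $h$.

**Table 1.** Upper end of the range of $k$ in which No Free Lunch is shown to fail, for large $N$

| Number of cost values $q$ | Hashing theorem | Theorem 3.1 (at least) |
|---|---|---|
| $2$ | $N-\frac12\lg N+O(1)$ | $N-1$ |
| $N$ | $\approx N\lg N-1.44N$ | $N\lg N-1$ |
| $N^4$ | $\approx N\lg N-1.44N$ | $4N\lg N-1$ |

## 4 An Algorithm That Outperforms Random Search

Theorem 3.1 does not name a winning algorithm. There is an obstacle to doing so. Functions that mislead a given algorithm can be about as simple as functions that suit it [4], and the reference machine may favor the misleading ones. We overcome this with an algorithm whose possible loss is small and whose possible gain is large.

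Define the *rank* of a point by

$$\rho_f(x)=\frac1N\sum_{x'\in X}\operatorname{sgn}\big(f(x)-f(x')\big)\in(-1,1).$$

Let $M^{(t)}$ be the sum of the ranks of the first $t$ points evaluated. This is an ordinal form of De Jong's online performance [2]. Ranks sum to zero over $X$, so random search has expected score $0$ on every function.

Given a large budget $t$, let $\ell$ be the largest integer for which $d=16^\ell$ satisfies $257d^4\le t$, and put $b=256d^4$. The algorithm SCAN$_t$ proceeds as follows.

1. Evaluate $b$ distinct random points $r_1,\dots,r_b$ from $\{d,\dots,N-1\}$.
2. Evaluate $0,1,2,\dots$ in order. After $n$ of these evaluations, compute
$$\hat R_n=\sum_{x<n}\frac1b\sum_{i=1}^b\operatorname{sgn}\big(f(x)-f(r_i)\big).$$
Stop scanning as soon as $\hat R_n\le-1$ or $n=d$.
3. Evaluate random unvisited points from $\{d,\dots,N-1\}$ until $t$ evaluations have been made, and then visit the remaining points in increasing order.

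The algorithm makes no use of $q$, $k$ or the reference machine. Calibration by a random sample also appears in the SUBMEDIAN-SEEKER of Christensen and Oppacher [1]. The scan is a fair bet that loses except on a small set, an idea that goes back to Ville [12].

Let $\Phi(f)$ be the expected score of SCAN$_t$ on $f$. Put $R_n=\sum_{x<n}\rho_f(x)$, and let $G_\ell$ be the set of functions, on at least $d$ points, for which $R_n>-5/4$ for all $n\le d$.

**Lemma 4.1.** There is a rational number $\Psi_\ell(f)$, computable from $\ell$ and $f$, such that whenever $N\ge64t^3$:

1. $|\Phi(f)-\Psi_\ell(f)|\le1/16$;
2. $-5/2\le\Psi_\ell(f)\le d$;
3. $\Psi_\ell(f)\le-5/8$ if $f\notin G_\ell$.

**Proof:** We may draw $t$ random points in advance and use them as needed in steps 1 and 3. Consider an idealized procedure in which these points are independent and uniform on $X$, and let $\Psi_\ell(f)$ be its expected score. With probability at least $1-2t^2/N$ the points are distinct and at least $d$. Conditioned on this event, the procedure is SCAN$_t$. Scores lie in $[-t,t]$, so the two expectations differ by at most $4t^3/N\le1/16$.

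Let $\nu$ be the number of points scanned in the idealized procedure. It depends only on $f$ and $r_1,\dots,r_b$, so the random points of steps 1 and 3 contribute zero in expectation. Hence $\Psi_\ell(f)=\mathbf E[R_\nu]$, which is a rational number computable from $\ell$ and $f$.

Each $\hat R_n$ is an average of $b$ independent variables in $[-d,d]$ with mean $R_n$. By Chebyshev's inequality and a union bound, $|\hat R_n-R_n|\le1/4$ for all $n\le d$, except with probability at most $16d^3/b=1/(16d)$.

Outside this exceptional event, $\hat R_\nu\ge-2$ gives $R_\nu\ge-9/4$. If in addition $f\notin G_\ell$, then some $\hat R_n\le-1$, so $\hat R_\nu\le-1$ and $R_\nu\le-3/4$. Since $|R_\nu|\le d$, the exceptional event contributes at most $1/16$ in absolute value. Claim 2 follows, and so does claim 3, because $-\frac34\cdot\frac{15}{16}+\frac1{16}<-\frac58$. □

**Lemma 4.2.** If $N\ge64t^3$, then $u(G_\ell)\le28/\sqrt d$.

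**Proof:** Draw $f$ from $u$, and put $\xi_x=(2f(x)+1-q)/q$. The $\xi_x$ are independent, lie in $[-1,1]$, and have mean $0$ and variance $(q^2-1)/(3q^2)\ge1/4$.

Given $f(x)$, the quantity $N\rho_f(x)$ is a sum of $N-1$ independent variables in $[-1,1]$ with mean $\xi_x$. Thus $\mathbf E|\rho_f(x)-\xi_x|\le2/\sqrt N$. By Markov's inequality, $\sum_{x<d}|\rho_f(x)-\xi_x|<3/4$ except with probability at most $3d/\sqrt N\le1/\sqrt d$. When this holds, $f\in G_\ell$ implies that the walk $S_n=\sum_{x<n}\xi_x$ stays above $-2$ for $d$ steps.

Continue the walk indefinitely with independent steps of the same law, and let $\tau$ be the time at which it leaves $(-2,\sqrt d)$. Then $S_\tau\in[-3,\sqrt d+1]$, and optional stopping gives $\mathbf E S_\tau=0$. It follows that $\Pr[S_\tau\ge\sqrt d]\le3/\sqrt d$ and $\mathbf E S_\tau^2\le3(\sqrt d+1)\le6\sqrt d$. Wald's second identity gives $\mathbf E\tau\le24\sqrt d$, so $\Pr[\tau>d]\le24/\sqrt d$. The walk therefore stays above $-2$ for $d$ steps with probability at most $27/\sqrt d$. □

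**Theorem 4.3.** There is a constant $t_0$ such that for all $t\ge t_0$, $N\ge64t^3$ and $q\ge2$, and every Occam set $F$ with $|F|\ge t$, the mean score of SCAN$_t$ on $F$ exceeds that of random search by at least $\delta(F)/2$. No algorithm exceeds it by more than $2t\,\delta(F)$.

**Proof:** By NFLP, every algorithm has mean score $0$ on $Y^X$. Scores lie in $[-t,t]$, so the last claim follows.

For $\ell\le j\le4\ell$, let $H_{\ell,j}$ be the set of functions, on at least $d$ points, with $\Psi_\ell(f)\ge2^j$. The sets $G_\ell$ and $H_{\ell,j}$ can be arranged in one decidable family in which their indices are $O(\ell^2)$. Lemma 2.2 therefore applies to all of them with $C=C_1\ell^8$, for an integer constant $C_1$. If $t_0$ is large, then $\ell$ is large and $C\le t\le|F|$. Put $\gamma=u(G_\ell)$, so that $\gamma\le28\cdot4^{-\ell}$. We apply Lemma 2.2 to $G_\ell$.

*Case 1: $G_\ell\cap Y^X\subseteq F$.* By Lemma 4.1, $\Phi\le-1/2$ outside $F$. Since $\Phi$ sums to zero over $Y^X$,

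$$\frac1{|F|}\sum_{f\in F}\Phi(f)\ge\frac{q^N-|F|}{2|F|}\ge\frac{\delta(F)}2.$$

*Case 2: $|F|<C\gamma q^N$.* The mean of $\Psi_\ell$ under $u$ is at least $-1/16$, and $\Psi_\ell\le-5/8$ outside $G_\ell$. For large $\ell$, the functions in $G_\ell$ therefore contribute at least $\frac58(1-\gamma)-\frac1{16}\ge\frac12$ to this mean. Those with $\Psi_\ell<2^\ell$ contribute at most $2^\ell\gamma\le1/4$. As $\Psi_\ell\le2^{4\ell}$, we obtain

$$\sum_{j=\ell}^{4\ell}2^{j+1}u(H_{\ell,j})\ge\frac14.$$

Choose $j$ in this range with $2^ju(H_{\ell,j})\ge1/(32\ell)$. By (2.2),

$$u_F(H_{\ell,j})\ge\min\left\{\frac{u(H_{\ell,j})}{C\gamma},\ \frac1{2C}\right\}.$$

We have $\Phi\ge2^j-3$ on $H_{\ell,j}$ and $\Phi\ge-3$ everywhere. The mean of $\Phi$ on $F$ is therefore at least

$$\min\left\{\frac{4^\ell}{896\,\ell C},\ \frac{2^\ell}{2C}\right\}-3.$$

Since $C=C_1\ell^8$, this exceeds $1$ when $t_0$ is large enough. □

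The theorem applies even when $F$ omits an exponentially small fraction of the functions.

## 5 Distributions Ordered by Description Length

We can now measure the free lunch for both kinds of classes considered in [10]. Given $P$, let $\bar P$ agree with $P$ on the constant functions and spread the remaining probability evenly over the non-constant functions. Put

$$\Delta(P)=\frac12\sum_f|P(f)-\bar P(f)|.$$

The upper bound in the next theorem is routine, and is in the spirit of English [5]. The lower bound is the new part.

**Theorem 5.1.** For all $N\ge64t_0^3$, all $q\ge2$ and every Occam distribution $P$,

$$\frac{\Delta(P)}{26t_0}\le\Lambda(P)\le2\Delta(P).$$

In particular, a No Free Lunch result holds for $P$ iff all non-constant functions are equally probable.

**Proof:** A No Free Lunch result holds for $\bar P$. Passing from $\bar P$ to $P$ changes the mean of a $[0,1]$-valued measure by at most $\Delta(P)$, which gives the upper bound.

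For the lower bound, write $P$ as a convex combination $\sum_iw_iu_{E_i}$, where the $E_i$ are the distinct non-empty sets $\{f:P(f)\ge p\}$ with $p>0$. These are nested Occam sets. Call $E_i$ *small* if $|E_i|<t_0$, and *large* otherwise. Let $\theta_i$ be the fraction of non-constant functions in $E_i$, and put $\eta=\sum_{\text{small}}w_i\theta_i$. Direct calculation gives

$$\Delta(u_{E_i})=\theta_i\left(1-\frac{\theta_i|E_i|}{q^N-q}\right)\le\min\{\theta_i,\ 2\delta(E_i)\}.$$

The map $P\mapsto\bar P$ is linear, so $\Delta$ is convex. Hence

$$\Delta(P)\le\eta+2\sum_{\text{large}}w_i\,\delta(E_i).$$

Suppose first that $\eta\le\Delta(P)/26$. The expected score of SCAN$_{t_0}$ is $0$ on constant functions and at least $-3$ on all others. By Theorem 4.3, its mean under $P$ is at least

$$\frac{\Delta(P)-\eta}4-3\eta\ge\frac{\Delta(P)}8.$$

Rescaling the score to $[0,1]$ gives $\Lambda(P)\ge\Delta(P)/(16t_0)$.

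Suppose now that $\eta>\Delta(P)/26$. Let $f$ be a most probable non-constant function. It lies in every $E_i$ with $\theta_i>0$. It has at least $N\ge t_0$ distinct permutations, so one of them, $g$, lies in no small set. Every $E_i$ that contains $g$ also contains $f$, and therefore

$$P(f)-P(g)\ge\sum_{\text{small},\ \theta_i>0}\frac{w_i}{|E_i|}\ge\frac\eta{t_0}.$$

As in the proof of NFLP in [10], take the measure that is $1$ on the sequence $(f(0),\dots,f(N-1))$ and $0$ elsewhere. One fixed search order produces this sequence only on $f$, and another produces it only on $g$. Hence $\Lambda(P)\ge\eta/t_0\ge\Delta(P)/(26t_0)$. □

**Corollary 5.2.** If $N\ge64t_0^3$ and $F_k$ contains a non-constant function, then

$$\frac{\delta(F_k)}{4t_0}\le\Lambda(F_k)\le2\delta(F_k).$$

**Proof:** The upper bound follows by comparison with $u$. If $|F_k|\ge t_0$, rescale the score in Theorem 4.3. Otherwise some permutation of a member of $F_k$ lies outside $F_k$, and the last step of the preceding proof gives $\Lambda(F_k)\ge1/t_0$. □

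For $k\le N\lg q-2$ we have $\delta(F_k)\ge1/2$, so the corollary bounds the free lunch below by a constant. By comparison, the single missing permutation supplied by the Hashing theorem certifies a gap of $1/|F_k|$.

## 6 Optimization Time

Random search has expected optimization time $T(f)=(N+1)/(m(f)+1)$ on $f$ (see [7]). Let $\bar T$ be the mean of $T$ on $F$. We compare it with two algorithms.

- FIRST evaluates the point $0$ and then searches at random.
- HALVES evaluates one random point from each of $X_1=\{x:x<N/2\}$ and $X_2=X\setminus X_1$, in random order, and then searches at random. This is classical stratified sampling.

In this section $\varepsilon>0$ is fixed, and constants may also depend on $\varepsilon$. We write $L=|F|$ and assume

$$L\le2^{-\varepsilon N}q^N.\tag{6.1}$$

Choose $q_0\ge2$ such that $q/(q-1)\le2^{\varepsilon/2}$ for all $q>q_0$. For these $q$ and large $N$,

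$$\sum_{y=1}^{q-1}y^{N-1}\ge\frac{(q-1)^N}N\ge L.\tag{6.2}$$

We use Lemmas 2.1 and 2.2 for finitely many fixed lists and families, always with $a\le q_0$. Let $C\ge\max\{4,q_0\}$ be an integer that is at least $C_0q_0^4$ for each of them.

**Theorem 6.1.** There is a constant $c>0$ such that for all large $N$, all $q\ge2$ and every Occam set $F$ satisfying (6.1) with $L\ge C$, at least one of FIRST and HALVES has mean optimization time at most $(1-c)\bar T$.

**Proof:** If $0\in Z(f)$, FIRST takes one evaluation. Otherwise it takes $1+N/(m(f)+1)\le T(f)+1$ in expectation. Its mean saving over random search is thus at least

$$\frac1L\sum_{f\in F,\ 0\in Z(f)}T(f)\;-\;1.\tag{6.3}$$

Suppose that $q>q_0$. The left side of (6.2) counts the functions in $Y^X$ with $Z(f)=\{0\}$. By (2.2) these make up at least a fraction $1/(2C)$ of $F$. So (6.3) is at least $(N+1)/(4C)-1$, which is at least $\bar T/(4C)$ for large $N$.

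From now on let $q\le q_0$. List $F$ as $f_1,\dots,f_L$ in order of non-decreasing $m$. In the same way, breaking ties lexicographically, list as $g_1,g_2,\dots$ all functions in $Y^X$ that have $0$ as a maximizer. This second list is computable from $a=q$ and $N$.

Raising $f(0)$ to $\max f$ is an at most $q$-to-one map into the second list, and it increases $m$ by at most one. Put $n=\lfloor L/C\rfloor$, so that $qn\le L$. For $i\le n$, the functions $f_1,\dots,f_{q(i-1)+1}$ have at least $i$ distinct images. Hence $g_i$ exists and $T(g_i)\ge T(f_{q(i-1)+1})/2$. By Lemma 2.1, $g_1,\dots,g_n\in F$. Since $T(f_j)$ is non-increasing in $j$,

$$\sum_{i\le n}T(g_i)\ge\frac1{2q}\sum_{j\le qn}T(f_j)\ge\frac{n\bar T}2\ge\frac{L\bar T}{4C}.$$

By (6.3), FIRST saves at least $\bar T/(8C)$ whenever $\bar T\ge8C$.

It remains to treat $\bar T<8C$, for which we use HALVES. Let $p$, $p_1$ and $p_2$ be the densities of $Z(f)$ in $X$, $X_1$ and $X_2$, so that $p=(p_1+p_2)/2+O(1/N)$. Both HALVES and random search have expected time

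$$1+\alpha_1+\alpha_2\,\frac{N-1}{m(f)+1},$$

where $\alpha_i$ is the probability that the first $i$ evaluations miss $Z(f)$. For both, $\alpha_1=1-p+O(1/N)$. For random search $\alpha_2=(1-p)^2+O(1/N)$, whereas for HALVES

$$\alpha_2=(1-p_1)(1-p_2)=(1-p)^2-\tfrac14(p_1-p_2)^2+O(1/N).$$

HALVES therefore saves at least $(p_1-p_2)^2/8-O(T(f)/N)$ on every $f$.

Fix a rational $\beta\in(0,1/4)$ with $2\beta\lg q_0<\varepsilon$, and let $G$ be the set of functions with $p_1-p_2\ge\beta$. Set $f=q-1$ on $\lceil\beta N\rceil$ fixed points of $X_1$ and $f=0$ on as many fixed points of $X_2$, and choose the other values uniformly. Then $p_1-p_2$ has mean at least $\lceil\beta N\rceil/\lceil N/2\rceil\ge3\beta/2$ and variance $O(1/N)$. For large $N$, Chebyshev's inequality gives

$$|G\cap Y^X|\ge\tfrac12q^{N-2\lceil\beta N\rceil}\ge L.$$

By (2.2), $u_F(G)\ge1/(2C)$. The mean saving of HALVES is thus at least $\beta^2/(16C)-O(\bar T/N)$. As $\bar T<8C$, this is at least $\beta^2\bar T/(256C^2)$ for large $N$. □

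To limit the possible gain, we extend the needle-in-a-haystack argument of [6] to many needles and varying haystacks. For $y\ge1$ and $1\le j<N$, let $B(y,j)$ be the set of functions on $X$ whose maximum is $y$ and is attained exactly $j$ times. It has $\binom Njy^{N-j}$ members.

**Lemma 6.2.** From $N$, $y$ and $j$ one can compute a sequence of at least $|B(y,j)|/4$ distinct members of $B(y,j)$, divided into consecutive groups of size at most $N$, such that every deterministic algorithm has optimization time greater than $N/(2j)$ on at least a quarter of each group.

**Proof:** Take $\varphi:X\to\{0,\dots,y-1\}$ and $S\subseteq X$ with $|S|=j$. For each of the $N$ cyclic shifts of $S$, form the function that equals $y$ on the shifted set and $\varphi$ elsewhere. Call the set of these functions a *block*. All members of a block arise from equally many shifts.

On such a function, an algorithm behaves as it does on $\varphi$ until it enters the shifted set. Its first $\lfloor N/(2j)\rfloor$ points on $\varphi$ meet at most half of the shifts. It therefore takes more than $N/(2j)$ evaluations on at least half of the block.

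If $\varphi$, $S$ and the shift are uniformly random, the resulting function is uniform on $B(y,j)$. So, as long as less than a quarter of $B(y,j)$ has been listed, some block has less than a quarter of its members listed. Take the first such block and append its unlisted members as the next group. At least a quarter of the block is both newly listed and slow for the algorithm, as required. □

**Theorem 6.3.** There is a constant $c>0$ such that for all large $N$, all $q\ge2$ and every Occam set $F$ satisfying (6.1) with $L\ge4CN$, every algorithm has mean optimization time at least $c\bar T$.

**Proof:** It suffices to consider deterministic algorithms. We construct a computable list and a number $j$ with $\bar T=O(N/j)$, such that the first $\lfloor L/C\rfloor$ entries lie in $Y^X$ and have at most $j$ maximizers.

If $q>q_0$, take $j=1$ and concatenate the sequences of Lemma 6.2 for $B(1,1),B(2,1),\dots$. This list does not depend on $q$. By (6.2), its first $L$ entries lie in $Y^X$.

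If $q\le q_0$, concatenate the sequences for $B(q-1,1),\dots,B(q-1,N-1)$, using the parameter $a=q$. Put $n_i=\binom Ni(q-1)^{N-i}$, and let $j\ge1$ be least with $n_j\ge L$. Such a $j<N$ exists for large $N$ by (6.1), because $n_1+\dots+n_N\ge q^{N-1}$ and $n_N=1$. The first $L/4$ entries of the list have at most $j$ maximizers.

In this second case the bound $\bar T=O(N/j)$ is trivial for $j<4$, so let $j\ge4$. The ratio

$$\frac{n_i}{n_{i-1}}=\frac{N-i+1}{i(q-1)}$$

exceeds $1$ at $i=j$, and hence exceeds $2$ for $i\le j/2$. Since $n_{\lfloor j/2\rfloor}<L$, we get $\sum_{1\le i\le j/4}n_i\le4\cdot2^{-j/4}L$. At most $qn_i$ functions in $Y^X$ have exactly $i$ maximizers. Therefore

$$\bar T\le(N+1)\left(\frac4j+4q_02^{-j/4}\right)=O(N/j).$$

In both cases, Lemma 2.1 places the first $\lfloor L/C\rfloor$ entries in $F$. The complete groups among them contain at least $L/(2C)-N\ge L/(4C)$ distinct functions. On a quarter of these the algorithm takes more than $N/(2j)$ evaluations. Its mean optimization time is thus at least $N/(32Cj)$, which is at least a constant multiple of $\bar T$. □

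By (2.3) and the bound $|F_k|<2^{k+1}$, both theorems apply to $F_k$ whenever $N$ is large and $3\lg N\le k\le N(\lg q-\varepsilon)-1$.

## 7 Limitations

Our constants depend on the reference machine. The guaranteed advantages may be very small and the required search spaces very large, so the algorithms are not offered as practical heuristics.

For unconditional description length we assume that $X$ and $Y$ are initial segments, as in Theorem 3.3 of [10]. Some such assumption is necessary. If $Y=\{0,1,y\}$ for a sufficiently complex integer $y$, then $F_k=\{0,1\}^X$ for a suitable $k$, and this set is closed under permutation. The Hashing theorem still applies to such cost sets and to small search spaces, which we do not treat.

For optimization time, Theorem 3.1 covers every $k$, but the constant-factor estimates of Sect. 6 need assumption (6.1). Theorem 6.1 also does not provide a single algorithm for all $F$, since the choice between its two algorithms depends on $\bar T$.

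## 8 Summary and Conclusions

For initial segments $X$ and $Y$ with $X$ large, a non-empty set defined by a bound on description length admits a No Free Lunch result only if it contains all functions or only constant ones. Otherwise some algorithm finds an optimum faster than random search on average, and the size of the free lunch is proportional, up to constant factors, to the fraction of functions excluded. A corresponding estimate holds for every distribution ordered by description length. When $3\lg N\le k\le N(\lg q-\varepsilon)-1$, the best possible mean optimization time lies between $c$ and $1-c$ times that of random search, for a constant $c>0$ that depends only on $\varepsilon$ and the machine.
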